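\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Properties of the Adjusted Fisher Combination of Independent Discrete $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No rule for combining independent $p$-values is most powerful against every alternative, and discrete $p$-values raise the further question of how to adjust them. We show that a minimax criterion selects both the rule and the adjustment. It selects Fisher's statistic with Lancaster's mean-value adjustment, which is the minimum Wasserstein adjustment of Contador and Wu. The null distributions are known, and the alternatives are all those with independent $p$-values and non-increasing likelihood ratios. An alternative carries evidence $r$ if its Neyman--Pearson test of level $e^{-r}$ has power at least $1-\epsilon$. We prove that if any test of level $\alpha$ has power at least $\delta$ against all alternatives with evidence $r$, then the exactly calibrated adjusted Fisher test of level $C\alpha$ has power at least $1-\epsilon-\delta$ against all alternatives with evidence $(1+\delta)r+C$. The constant $C$ is large, but depends only on $\delta$. As $\epsilon\to0$, the test asymptotically attains the maximin power itself in a Gaussian regime, where at a fixed level it is essentially the only test to do so. For continuous $p$-values, it attains the maximin power in this sense whenever their number grows or the level vanishes.
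\end{abstract}

\textbf{Keywords}: Meta-Analysis, Global Hypothesis Testing, Maximin Power, Monotone Likelihood Ratio, Wasserstein Adjustment.

\section{Introduction}

Meta-analysis, signal detection and gene-based association studies all require a single decision from many $p$-values. Given independent $p$-values $P_1,\dots,P_n$ for hypotheses $H_{01},\dots,H_{0n}$, the global null
\[
H_0=\bigcap_{j=1}^n H_{0j}
\]
is usually tested with a sum $\sum_j g(P_j)$. Fisher's method \cite{fisher} takes $g(p)=-2\log p$. Other choices give the methods of Pearson, George, Stouffer and Edgington.

Count data produce discrete $p$-values, which are not uniform under $H_0$. Lancaster \cite{lancaster} proposed averaging Fisher's score over the interval between the observed $p$-value and the next smaller attainable one. Contador and Wu \cite{cw1,cw2} identified this average as a Wasserstein projection, extended it to general scores, and calibrated the adjusted sums by matching two moments. Conservative calibrations for mid-$p$-values are given in \cite{rhl}. The Wasserstein adjustment is optimal as an approximation to a null distribution. That does not say whether it is the right adjustment for power, or which statistic should be adjusted. The power comparisons in \cite{cw2} treat geometric, circular and binomial data, and the best method changes with the model.

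The choice is delicate even for continuous $p$-values. Birnbaum \cite{birnbaum} allowed each $p$-value an arbitrary non-increasing density under the alternative, and found that admissibility does not distinguish between monotone rules. Heard and Rubin-Delanchy \cite{heard} exhibit models in which each classical rule is most powerful. The main general result in favour of Fisher's method is its Bahadur optimality, due to Littell and Folks \cite{lf1,lf2}. It concerns fixed $n$ and the leading exponential order of the combined $p$-value. Many other rules share it \cite{berk,fang}, and it is insensitive to bounded changes of the scores, such as Lancaster's. For growing $n$, optimality theory is available in specific models, such as Gaussian mixtures \cite{dj,tfisher} and normal means \cite{szabo}.

We keep Birnbaum's full class of alternatives, and measure the strength of each one by the performance of its own likelihood ratio test. We then ask which combination has the best guaranteed power at a given strength. There are three main results.

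First, the adjusted Fisher test is minimax up to a factor $1+\delta$ and an additive constant in the strength, and a constant factor in the level (Theorem~\ref{thm:uniform}). The result is non-asymptotic, and its constant does not depend on $n$, the level or the null distributions. It therefore covers rare events, for which normal approximation fails.

Second, we find the asymptotic maximin power and show that this test attains it. For discrete $p$-values this holds in a Gaussian regime, and at a fixed level the maximin test is asymptotically unique (Theorem~\ref{thm:sharp}). For continuous $p$-values it holds at all strengths, as soon as $n\to\infty$ or the level tends to zero (Theorem~\ref{thm:cont}).

Third, under logarithmic loss the adjusted Fisher statistic gives the exact and unique solution of a minimax regret problem, for every $n$ (Theorem~\ref{thm:regret}).

Section~\ref{sec:setup} describes the test and the alternatives. Section~\ref{sec:minimax} states the theorems, and Section~\ref{sec:compare} measures what the other classical methods lose. Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

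\section{Testing Procedure and Alternatives}\label{sec:setup}

\subsection{The Adjusted Fisher Statistic}

Let $A_j\subset(0,1]$ be the known set of attainable values of $P_j$, with $1\in A_j$ and $A_j\cup\{0\}$ closed. Under the null distribution $\P_0$, the $P_j$ are independent and $\P_0(P_j\le a)=a$ for $a\in A_j$. Equivalently,
\[
P_j=\min\{a\in A_j:a\ge U_j\},\qquad U_j\overset{\text{i.i.d.}}{\sim}\text{Uniform}(0,1).
\]
This includes the discrete $p$-values of \cite{cw2} and continuous $p$-values, for which $A_j=(0,1]$. The sets may differ with $j$. We drop the index when discussing one coordinate.

For $p\in A$, put $p^-=\sup(\{0\}\cup\{a\in A:a<p\})$ and
\[
z(p)=-\frac{p\log p-p^-\log p^-}{p-p^-},
\]
with $z(p)=-1-\log p$ if $p^-=p$. Then $Z_j=z_j(P_j)=\E_0(-1-\log U_j\mid P_j)$ has null mean zero. Define
\[
S=\sum_{j=1}^nZ_j,\qquad v_j=\Var_0(Z_j),\qquad V=\sum_{j=1}^nv_j\le n .
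\]
The adjusted Fisher statistic of \cite{cw2} is $2(S+n)$, and $V/n$ is its average variance ratio. The exact combined $p$-value $\hat p$ is the function $s\mapsto\P_0(S\ge s)$ evaluated at the observed $S$.

\subsection{Monotone Alternatives and Their Evidence}

A \emph{monotone alternative} is a distribution $Q$ with $dQ/d\P_0=\prod_jf_j(P_j)$, where each $f_j$ is a non-increasing density with respect to the null distribution of $P_j$. The $f_j$ are otherwise unrelated, and any number of them may equal one. One-sided tests in monotone likelihood ratio families give such alternatives when the effects lie in the tested direction.

A test is a measurable function $\phi(P_1,\dots,P_n)\in[0,1]$, so randomization is allowed. It has level $\alpha$ if $\E_0\phi\le\alpha$. For $r>0$ and $0\le\epsilon<1$, let
\[
\A_\epsilon(r)=\{Q\text{ monotone}:\ \text{some test of level }e^{-r}\text{ has power at least }1-\epsilon\text{ against }Q\}.
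\]
We say that these alternatives carry \emph{evidence} $r$: an analyst who knew $Q$ would usually obtain a $p$-value of at most $e^{-r}$. This is a finite-sample counterpart of the optimal Bahadur slope. The maximin power and the worst-case power of the adjusted Fisher test are
\[
\beta^*=\sup_{\E_0\phi\le\alpha}\ \inf_{Q\in\A_\epsilon(r)}\E_Q\phi,
\qquad
\beta_F=\inf_{Q\in\A_\epsilon(r)}Q(\hat p\le\alpha)\le\beta^* .
\]
The competing tests may depend on $r$, $\epsilon$ and all the null distributions.

The simplest monotone alternatives are the \emph{truncations}
\[
Q^{\ba}=\P_0(\,\cdot\mid P_j\le a_j\text{ for all }j),\qquad a_j\in A_j .
\]
Throughout, $b_j=-\log a_j$ and $B=\sum_jb_j$. A superscript $a$ or $\ba$ indicates a moment under a truncation.

\begin{lemma}\label{lem:score}
The score $z$ is non-increasing and $-1-\log p\le z(p)\le-\log p$. For $a=e^{-b}\in A$,
\[
\E^aZ=b,\qquad \Var^a(Z)\le1,\qquad |\Var^a(Z)-v|\le b .
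\]
Under this truncation, $-1\le Z-b\le\xi$, where $\xi=\log(a/U)$ is standard exponential.
\end{lemma}

\begin{lemma}\label{lem:mix}
Every monotone alternative is a mixture $Q=\int Q^{\ba}\,\Pi(d\ba)$, with $a_1,\dots,a_n$ independent under $\Pi$. If $f_j$ is constant on $\{P_j\le d\}$ for some $d\in A_j$, then $a_j\ge d$ almost surely. Every test $\phi$ of level $e^{-r}$ satisfies
\begin{equation}\label{eq:oracle}
\E_Q\phi\le\E_\Pi\min(1,e^{B-r}).
\end{equation}
In particular, if $Q\in\A_\epsilon(r)$, then
\begin{equation}\label{eq:deep}
\Pi(B\ge r-y)\ge1-\epsilon-e^{-y}\qquad(y>0).
\end{equation}
Conversely, every truncation with $B\ge r$ belongs to $\A_\epsilon(r)$.
\end{lemma}

The mixture representation is Khintchine's \cite[Section V.9]{feller}. Together, the lemmas explain the role of the adjustment. The latent variable $B$ controls the evidence available to any test, and $S$ is an unbiased estimator of $B$ under every truncation. The identities $\E^aZ=-\log a$ determine $z$ almost everywhere, so they single out Lancaster's score.

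Our lower bounds use product priors that concentrate on the alternative, a standard device in minimax testing \cite{ingster}. The basic example is
\begin{equation}\label{eq:tilt}
\frac{d\P_\lambda}{d\P_0}=W_\lambda=e^{\lambda S-\Lambda(\lambda)},\qquad\Lambda(\lambda)=\log\E_0e^{\lambda S},
\end{equation}
defined for $\lambda\ge0$ with $\Lambda(\lambda)<\infty$, which includes all $\lambda<1$. This is a monotone alternative, and we denote its mixing law by $\Pi_\lambda$. For continuous $p$-values it is the beta alternative against which Fisher's test is known to be most powerful \cite{heard}.

\section{Minimax Power}\label{sec:minimax}

\subsection{A Guarantee for All Null Distributions}

\begin{theorem}\label{thm:uniform}
For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. Let $n$, the sets $A_1,\dots,A_n$, and the numbers $\alpha\in(0,1)$, $r>0$ and $\epsilon\in[0,1)$ be arbitrary. If some test of level $\alpha$ has power at least $\delta$ against every member of $\A_\epsilon(r)$, then
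\[
Q(\hat p\le C\alpha)\ge1-\epsilon-\delta\qquad\text{for every }Q\in\A_\epsilon\bigl((1+\delta)r+C\bigr).
\]
\end{theorem}

Thus a single statistic, with no tuning parameter, nearly matches the best test designed for each level and each amount of evidence. The difficulty is that discrete scores can make rare and very large jumps, so that neither a normal approximation nor a Chernoff bound need describe the tail of $S$. The proof conditions on the large jumps and tilts the remaining scores separately for each configuration of jumps.

\subsection{Sharp Power and Uniqueness}

When the null variance is large and the evidence is small relative to it, the losses in Theorem~\ref{thm:uniform} disappear. Write
\[
\ell=1+\log(n/V),\qquad s_\alpha=\min\{s:\P_0(S>s)\le\alpha\},\qquad q_\alpha=\Phi^{-1}(1-\alpha).
\]

\begin{theorem}\label{thm:sharp}
Consider any sequence of problems with $V>0$ along which
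\begin{equation}\label{eq:regime}
\epsilon\to0\qquad\text{and}\qquad \ell\,(r+\sqrt V)/V\to0 .
\end{equation}
\begin{enumerate}
\item[(i)] Uniformly in $\alpha\in(0,1)$, both $\beta^*$ and $\beta_F$ equal
\[
\Phi\bigl((r-s_\alpha)/\sqrt V\bigr)+o(1).
\]
\item[(ii)] Suppose also that $\alpha$ is fixed and $r/\sqrt V\to x\in(0,\infty)$. Then $\beta^*\to\Phi(x-q_\alpha)$. The adjusted Fisher test with the gamma calibration of \cite{cw2} has limiting size $\alpha$ and attains this worst-case power. Any tests $\phi$ with $\limsup\E_0\phi\le\alpha$ that attain it satisfy
\[
\E_0\bigl|\phi-\one\{\hat p\le\alpha\}\bigr|\to0 .
\]
\end{enumerate}
\end{theorem}

If the variance ratio stays away from zero, the second condition in \eqref{eq:regime} says that $n\to\infty$ and $r=o(n)$. Part (ii) gives the cost of not knowing the alternative. To guarantee power $\beta>\alpha$, evidence $\{q_\alpha+\Phi^{-1}(\beta)\}\sqrt V$ is asymptotically necessary and sufficient.

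\subsection{Continuous $p$-Values}

For continuous $p$-values, $S=T-n$ with $T=-\sum_j\log P_j$, so the test is Fisher's original one. Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables, and define $t_\alpha$ by $\P(\Gamma_n\ge t_\alpha)=\alpha$.

\begin{theorem}\label{thm:cont}
Suppose that $A_j=(0,1]$ for all $j$.
\begin{enumerate}
\item[(i)] Let $p^*$ be any valid $p$-value for $H_0$ computed from $P_1,\dots,P_n$. Under every monotone alternative, $T$ is stochastically at least as large as $-\log p^*+\Gamma_{n-1}$, where the two summands are independent.
\item[(ii)] Put $\beta(r)=\P(\Gamma_n\ge t_\alpha-r)$. There is a function $\Delta(n,\alpha)$, tending to zero as $\max(n,1/\alpha)\to\infty$, such that for all $r$ and $\epsilon$,
\[
(1-\epsilon)\beta(r)\le\beta_F\le\beta^*\le\beta(r)+\Delta(n,\alpha).
\]
\end{enumerate}
\end{theorem}

Part (i) applies to the Neyman--Pearson $p$-value of the true alternative. It is a finite-sample counterpart, for monotone alternatives, of the Littell--Folks theorem. Part (ii) compares powers at the same level and the same evidence. For fixed $n$, it is therefore sensitive to constant factors in the level, which Bahadur slopes ignore.

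\subsection{Exact Optimality under Logarithmic Loss}

An e-variable is a statistic $W\ge0$ with $\E_0W\le1$, and its performance is measured by $\E_Q\log W$ \cite{safe,vw}. The likelihood ratio attains the largest possible value, the Kullback--Leibler divergence $\KL(Q)$ of $Q$ from $\P_0$. The regret against a multiple $\lambda$ of this benchmark is
\[
R_\lambda(W)=\sup\{\lambda\KL(Q)-\E_Q\log W:\ Q\text{ monotone},\ \KL(Q)<\infty\}.
\]

\begin{theorem}\label{thm:regret}
For all $n$ and $A_1,\dots,A_n$, and every $\lambda>0$ with $\Lambda(\lambda)<\infty$, the minimum of $R_\lambda(W)$ over e-variables is $\Lambda(\lambda)$. Up to null sets, the only minimizer is $W_\lambda$ in \eqref{eq:tilt}.
\end{theorem}

For $n=\lambda=1$ and $A=\{1/k,2/k,\dots,1\}$, the minimizer at $i/k$ is proportional to $(i-1)^{i-1}/i^i$. This is Ryabko's minimax code for a source with ordered probabilities \cite{ryabko}, and our proof is the equalizer argument familiar from universal coding.

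\section{Power Comparisons}\label{sec:compare}

Suppose that all $A_j$ equal a fixed set $A\ne\{1\}$. Let $g$ be a non-increasing score with null mean zero and null variance $w\in(0,\infty)$. Define
\[
\kappa=\inf_{a\in A,\ a<1}\frac{\E^ag(P)}{-\log a},\qquad e(g)=\frac{\kappa^2v}{w}.
\]

\begin{proposition}\label{prop:eff}
We have $e(g)\le1$, with equality only if $g$ is almost surely a positive multiple of $z$. In the setting of Theorem~\ref{thm:sharp}(ii), a test of limiting size $\alpha$ that rejects for large $\sum_jg(P_j)$ has worst-case power at most
\[
\Phi\bigl(x\sqrt{e(g)}-q_\alpha\bigr)+o(1).
\]
If $e(g)<1$, Theorem~\ref{thm:uniform} is false for the exact $p$-value of $\sum_jg(P_j)$.
\end{proposition}

A score $g$ thus needs at least $e(g)^{-1/2}$ times as much evidence for the same guarantee. Table~\ref{tab:eff} evaluates $e(g)$ for continuous $p$-values and for the one-sided Binomial$(5,1/2)$ $p$-values studied in \cite{cw2}. In the binomial case all five adjusted methods have variance ratios above $0.9$, yet their values of $e(g)$ differ widely. The adjustment improves Fisher's statistic even when the unadjusted statistic is calibrated exactly.

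\begin{table}[ht]
\centering
\caption{Values of $e(g)$. The binomial null has $32A=\{1,6,16,26,31,32\}$. Scores are centred and oriented to be non-increasing.}\label{tab:eff}
\begin{tabular}{lcc}
\toprule
Score & Binomial$(5,1/2)$ & Continuous\\
\midrule
Fisher, adjusted & $1$ & $1$\\
Fisher, unadjusted & $0.73$ & $1$\\
George, adjusted & $0.49$ & $3/\pi^2$\\
Stouffer, adjusted & $0.41$ & $0$\\
Edgington, adjusted & $0.23$ & $0$\\
Pearson, adjusted & $0.08$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Lancaster's adjustment was introduced to improve a null approximation. The results above show that it also arises from optimizing guaranteed power over monotone alternatives.

These are worst-case statements. If the studies are known to share an effect, or to follow a given parametric model, another test can be more powerful. The results require independence and monotone likelihood ratios, and the latter can fail for two-sided discrete tests.

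The proof of Theorem~\ref{thm:uniform} gives $\log C=O(\delta^{-4}\log(2/\delta))$, which is too large for numerical use. That theorem also uses the exact null distribution of $S$; we have justified the gamma calibration only at a fixed level. The sharp maximin power for discrete $p$-values outside the regime \eqref{eq:regime} remains to be determined.

\appendix
\section{Proofs of Mathematical Results}

\subsection*{Proof of Lemma \ref{lem:score}}

The value $z(p)$ is the average of the decreasing function $-1-\log u$ over $(p^-,p]$, or its value at $p$ if $p^-=p$. Hence $z$ is non-increasing, and $z(p)$ lies between $-1-\log p$ and the average over $(0,p]$, which is $-\log p$.

Under the truncation, $U$ is uniform on $(0,a]$ and $Z-b=\E^a(\xi-1\mid P)$. This gives the mean, the bound $\Var^a(Z)\le1$, and $Z-b\ge-1$. Also $Z\le-\log U=b+\xi$.

For $w,b\ge0$, the number $M=\min(1,we^b)$ satisfies $M-w\le M(1-e^{-b})\le b$, so
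\begin{equation}\label{eq:min}
\min(1,we^b)\le w+b .
\end{equation}
Since $\E^aZ^2\le e^bv$, it follows that $\Var^a(Z)\le v+b$. In the other direction, Jensen's inequality gives
\[
\E_0[Z^2;P>a]\le\int_a^1(1+\log u)^2du=1-a(1+b^2).
\]
Adding $\E_0[Z^2;P\le a]=a\{\Var^a(Z)+b^2\}$ yields $v\le a\Var^a(Z)+1-a\le\Var^a(Z)+b$. \qed

\subsection*{Proof of Lemma \ref{lem:mix}}

As a function of $U_j=u$, the likelihood ratio $f_j(P_j)$ is a non-increasing density on $(0,1]$. Its left-continuous version equals $\mu_j([u,1])$ for a measure $\mu_j$. It is therefore the mixture of the uniform densities on $(0,a]$ under the probability measure $\Pi_j(da)=a\,\mu_j(da)$. This measure gives no mass to an open interval on which the density is constant. So it is concentrated on $A_j$, and on $[d,1]$ in the stated special case. Take $\Pi=\prod_j\Pi_j$.

The bound $dQ^{\ba}/d\P_0\le e^B$ gives \eqref{eq:oracle}. Its right side is at most $\Pi(B\ge r-y)+e^{-y}$, which gives \eqref{eq:deep}. Finally, the event $\{P_j\le a_j\text{ for all }j\}$ has null probability $e^{-B}$ and $Q^{\ba}$-probability one. \qed

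\subsection*{Proof of Theorem \ref{thm:uniform}}

Set
\[
\zeta=\delta/10,\qquad K=\lceil2400\,\delta^{-3}\rceil,\qquad N_0=28K/\delta,\qquad C=(2/\delta)K^{2N_0}.
\]
Then $K\zeta^2\ge24/\delta$. It suffices to assume $r\ge K^2$ and prove the conclusion on $\A_\epsilon((1+\delta)r)$. Indeed, increasing $r$ preserves the hypothesis, and $C\ge2K^2$. Put $\tau=r/K\ge K$. Let $\phi$ be the given test. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:hyp}
\E^{\ba}\phi\ge\delta\qquad\text{whenever }B\ge r .
\end{equation}

\paragraph{Step 1: capped scores.}
Call coordinate $j$ \emph{extreme} if $P_j\le e^{-\tau}$. Let $c_j$ be the null probability of this event, and let $N$ count the extreme coordinates. Define
\[
d_j=\min(A_j\cap[e^{-\tau},1]),\quad J_j=(Z_j-z_j(d_j))_+,\quad m_j=\E_0J_j,\quad Y_j=Z_j-J_j+m_j .
\]
The variable $Y_j$ is bounded, is at least $-1$, and has null mean zero. It is non-increasing in $P_j$ and constant on $\{P_j\le d_j\}$. Also $Y_j\le Z_j+m_j$, with equality if $j$ is not extreme. Write $\sigma_j^2=\Var_0(Y_j)$, $\sigma^2=\sum_j\sigma_j^2$ and $m=\sum_jm_j$.

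The variable $J_j$ vanishes outside $\{P_j<d_j\}$. On that event, $U_j\le e^{-\tau}$ and $J_j\le Z_j+1+\log d_j=\E_0(\log(d_j/U_j)\mid P_j)$. Hence
\[
m_j\le\int_0^{e^{-\tau}}\log(d_j/u)\,du\le\min\{d_j,(1+\tau)e^{-\tau}\}.
\]
The last bound also holds for $c_j\le e^{-\tau}$.

Let $a=e^{-b}\in A_j$ with $a\ge d_j$, so that $b\le\tau$. For $w\in\{m_j,c_j\}$ we have $w(e^b-1)\le2b/\tau$. If $b\ge\tau/2$, this follows from $we^b\le1$. Otherwise it follows from $e^b-1\le be^{\tau/2}$ and $(1+\tau)e^{-\tau/2}\le2/\tau$. Since $\E^aY_j=b-m_j(e^b-1)$, we obtain, for $a\ge d_j$,
\begin{equation}\label{eq:shallow}
\begin{gathered}
(1-2/\tau)b\le\E^aY_j\le b,\qquad \Var^a(Y_j)\le\sigma_j^2+b,\\
Q^a(j\text{ is extreme})=c_je^b\le c_j+2b/\tau .
\end{gathered}
\end{equation}
The variance bound follows from \eqref{eq:min}, because $\E^aY_j^2\le e^b\sigma_j^2$ and $Y_j$ is a $1$-Lipschitz function of $Z_j$.

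\paragraph{Step 2: a reduction.}
We claim that either $C\alpha\ge1$, in which case the conclusion is trivial, or
\begin{equation}\label{eq:reduce}
\sigma^2\le r^2/K\qquad\text{and}\qquad\sum_jc_j\le2K .
\end{equation}

If the first inequality fails, take $f_j=1+\theta Y_j$ with $\theta=2r/\sigma^2\le1$. This is a monotone alternative whose mixing law has $a_j\ge d_j$. By \eqref{eq:shallow}, $\E_\Pi B\ge\theta\sigma^2=2r$. Also $\Var_\Pi(B)\le\tau\E_\Pi B$, because $0\le b_j\le\tau$. Chebyshev's inequality gives $\Pi(B<r)\le2/K$.

If the second inequality fails, take $f_j=1+\theta(\one\{P_j\le e^{-\tau}\}-c_j)$ with $\theta=2K/\sum_jc_j$. Its mixing law has $a_j=c_j$ with probability $\theta c_j$, and $a_j=1$ otherwise. The number of coordinates with $a_j=c_j$ has mean $2K$ and variance at most $2K$. Each of them contributes at least $\tau$ to $B$, so again $\Pi(B<r)\le2/K$.

In both cases $\E_0\prod_jf_j^2\le e^{4K}$. By \eqref{eq:hyp} and the Cauchy--Schwarz inequality, $\delta/2\le\E_Q\phi\le(\alpha e^{4K})^{1/2}$. This implies $C\alpha\ge1$. From now on we assume \eqref{eq:reduce}.

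\paragraph{Step 3: covering the upper tail of $S$.}
For each integer $k$ with $K\le k\le K^2$, take the largest element of $A_j$ not exceeding $e^{-k\tau/K}$, if there is one. Let $D_j$ be the set of these elements, so that $1+|D_j|\le K^2$. If $j$ is extreme, the largest such $k$ with $P_j\le e^{-k\tau/K}$ gives an $a_j\in D_j$ with
\begin{equation}\label{eq:round}
P_j\le a_j,\qquad b_j\ge\tau,\qquad\text{and either }b_j\ge r\text{ or }Z_j\le b_j+\tau/K .
\end{equation}

A \emph{pattern} $\omega$ consists of a set $I$ of at most $K$ indices, possibly empty, and a choice of $a_j\in D_j$ for each $j\in I$. Associate with it
\[
H_\omega=\{P_j\le a_j\text{ for all }j\in I\},\qquad h=\sum_{j\in I}b_j,\qquad X=\sum_{j\notin I}Y_j .
\]
Let $G_\omega$ be the whole sample space if $h\ge r$, and let $G_\omega=\{X\ge r-h+2\zeta r\}$ otherwise. The events $H_\omega$ and $G_\omega$ are independent under $\P_0$. We claim that
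\begin{equation}\label{eq:cover}
\{S+m\ge(1+3\zeta)r\}\subset\bigcup_\omega(H_\omega\cap G_\omega),
\qquad\sum_\omega\one_{H_\omega}\le K^{2N}.
\end{equation}

For the inclusion, let $I$ consist of any $K$ extreme coordinates if $N\ge K$, and of all extreme coordinates otherwise. Choose the $a_j$ as in \eqref{eq:round}. If $h\ge r$, there is nothing to check. If $h<r$, then $N<K$ and every $b_j<r$, so
\[
S+m\le X+h+\tau+K\le X+h+\zeta r .
\]
This proves the inclusion. The counting bound holds because $H_\omega$ can occur only if every index in $I$ is extreme.

\paragraph{Step 4: the null cost of each pattern.}
We show that
\begin{equation}\label{eq:cost}
\E_0\bigl[\phi\,\one\{N\le N_0\}\mid H_\omega\bigr]\ge(\delta/2)\,\P_0(G_\omega).
\end{equation}
If $h\ge r$, then $\P_0(\cdot\mid H_\omega)$ is a truncation to which \eqref{eq:hyp} applies. Under it, $N$ has mean at most $3K$, and Markov's inequality gives \eqref{eq:cost}.

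Now let $h<r$ and $\P_0(G_\omega)>0$. Put $x=r-h+\zeta r\le1.1r$. Under $\P_0$, the bounded variable $X$ has mean zero and essential supremum greater than $x$. Hence there is $\lambda>0$ for which the monotone alternative
\[
dQ=\frac{e^{\lambda X}}{\E_0e^{\lambda X}}\,d\P_0(\cdot\mid H_\omega)
\]
has $\E_QX=x$. Under its mixing law, $B=h+B'$ with $B'=\sum_{j\notin I}b_j$, and $a_j\ge d_j$ for $j\notin I$. By \eqref{eq:shallow}, \eqref{eq:reduce} and the law of total variance,
\begin{gather*}
x\le\E_\Pi B'\le2r,\qquad \Var_\Pi(B')\le\sum_{j\notin I}\E_\Pi b_j^2\le2\tau r=2r^2/K,\\
\Var_Q(X)\le\sum_{j\notin I}\bigl(\sigma_j^2+\E_\Pi b_j+\E_\Pi b_j^2\bigr)\le4r^2/K,\\
\E_QN\le K+2K+4r/\tau=7K .
\end{gather*}
The inequalities of Chebyshev and Markov give
\[
\Pi(B<r)+Q(X>x+\zeta r)\le\frac{6}{K\zeta^2}\le\frac\delta4,\qquad Q(N>N_0)\le\frac\delta4 .
\]
With \eqref{eq:hyp}, this yields $\E_Q[\phi;\,N\le N_0,\,X\le x+\zeta r]\ge\delta/2$. On $\{X\le x+\zeta r\}$, Markov's inequality for $e^{\lambda X}$ gives
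\[
\frac{e^{\lambda X}}{\E_0e^{\lambda X}}\le\frac{e^{\lambda(x+\zeta r)}}{\E_0e^{\lambda X}}\le\frac1{\P_0(G_\omega)} .
\]
This proves \eqref{eq:cost}. Multiplying it by $\P_0(H_\omega)$, summing over $\omega$ and using \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:size}
\P_0\{S+m\ge(1+3\zeta)r\}\le(2/\delta)K^{2N_0}\,\E_0\phi\le C\alpha .
\end{equation}

\paragraph{Step 5: power.}
Consider a truncation with $B\ge(1+8\zeta)r$. Then
\[
S+m\ge S':=\sum_{j:\,a_j\ge d_j}Y_j+\sum_{j:\,a_j<d_j}Z_j .
\]
Each term of the second sum has mean $b_j$ and variance at most $1\le b_j$. Together with \eqref{eq:shallow}, this gives $\E^{\ba}S'\ge(1-2/\tau)B$ and $\Var^{\ba}(S')\le\sigma^2+B\le2B^2/K$. Moreover,
\[
\E^{\ba}S'-(1+3\zeta)r\ge\Bigl(\frac{5\zeta}{1+8\zeta}-\frac2\tau\Bigr)B\ge2\zeta B .
\]
The event in \eqref{eq:size} therefore has $Q^{\ba}$-probability at least $1-1/(2K\zeta^2)\ge1-\delta/2$. On that event, $\hat p\le C\alpha$.

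If $Q\in\A_\epsilon((1+10\zeta)r)$, then \eqref{eq:deep} gives
\[
\Pi\{B\ge(1+8\zeta)r\}\ge1-\epsilon-e^{-2\zeta r}\ge1-\epsilon-\delta/2 .
\]
Averaging over $\Pi$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Condition \eqref{eq:regime} implies $V\to\infty$, $\ell=o(\sqrt V)$ and $r=o(V)$.

\paragraph{Normal approximation.}
By Lemma~\ref{lem:score}, $\E^{\ba}S=B$ and $|\Var^{\ba}(S)-V|\le B$. Splitting at $Z_j-b_j=2\ell$ gives, for $B\le V$,
\[
\sum_j\E^{\ba}|Z_j-b_j|^3\le2\ell(V+B)+n\E[\xi^3;\xi>2\ell]=O(\ell V+ne^{-\ell})=O(\ell V).
\]
The Berry--Esseen theorem bounds the Kolmogorov distance of a standardized independent sum from normality by an absolute constant times its Lyapunov ratio \cite[Section XVI.5]{feller}. So, for each fixed $M$,
\begin{equation}\label{eq:clt}
Q^{\ba}(S>s)=\Phi\bigl((B-s)/\sqrt V\bigr)+o(1),
\end{equation}
uniformly over $s$ and over truncations with $B\le r+M\sqrt V$. The same holds for $\{S\ge s\}$.

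\paragraph{Lower bound on power.}
For $Q\in\A_\epsilon(r)$, inequality \eqref{eq:deep} gives $\Pi(B\ge r-V^{1/4})\to1$, uniformly in $Q$. Truncations with $B\le r+M\sqrt V$ are covered by \eqref{eq:clt}. For the others, Chebyshev's inequality gives
\[
Q^{\ba}(S\le r+M\sqrt V/2)\le\frac{4(V+B)}{(B-r)^2}\le\frac4{M^2}+o(1).
\]
If $s>r+M\sqrt V/2$, then $\Phi((r-s)/\sqrt V)\le\Phi(-M/2)$. Letting $M\to\infty$, we obtain, uniformly in $s$,
\begin{equation}\label{eq:lower}
\inf_{Q\in\A_\epsilon(r)}Q(S>s)\ge\Phi\bigl((r-s)/\sqrt V\bigr)-o(1).
\end{equation}
Since $S>s_\alpha$ implies $\hat p\le\alpha$, this is the required bound on $\beta_F$.

\paragraph{Upper bound on power.}
Let $0\le\lambda\le1/2$. Since $Z_j\le-\log U_j$ and $\E_0Z_j=0$, we have $1\le\E_0e^{\lambda Z_j}\le2$, and the density of $U_j$ under $\P_\lambda$ is at most $u^{-1/2}$. In the mixture representation $b_j\le-\log U_j$, so $\Pi_\lambda(b_j>y)\le2e^{-y/2}$. Lemma~\ref{lem:score} gives $\E_{\Pi_\lambda}B=\E_\lambda S=\Lambda'(\lambda)$. Splitting at $b_j=4M\ell$, for $M\ge1$, yields
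\[
\Var_{\Pi_\lambda}(B)\le4M\ell\,\Lambda'(\lambda)+O(ne^{-M\ell})\le4M\ell\,\Lambda'(\lambda)+O(Ve^{-M}).
\]
By \eqref{eq:regime}, there are therefore positive numbers $\gamma\to0$ such that
\begin{equation}\label{eq:varB}
\Var_{\Pi_\lambda}(B)\le\gamma^4V\qquad\text{whenever }\lambda\le1/2\text{ and }\Lambda'(\lambda)\le r+\sqrt V .
\end{equation}

The inequality $y(e^{y/2}-1)\ge y^2/4$, valid for $y\ge-1$, gives $\Lambda'(1/2)\ge V/8$. So we can eventually choose $\lambda\in(0,1/2)$ with $\Lambda'(\lambda)=r+\gamma\sqrt V$. Then
\begin{equation}\label{eq:conc}
\Pi_\lambda(r\le B\le r+2\gamma\sqrt V)\ge1-\gamma^2 .
\end{equation}
For every test $\phi$ of level $\alpha$, the Neyman--Pearson lemma, \eqref{eq:clt} and \eqref{eq:conc} give
\[
(1-\gamma^2)\inf_{Q\in\A_\epsilon(r)}\E_Q\phi\le\E_\lambda\phi\le\P_\lambda(S\ge s_\alpha)=\Phi\bigl((r-s_\alpha)/\sqrt V\bigr)+o(1).
\]
This proves (i).

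\paragraph{Fixed level.}
Taking $B=0$ in \eqref{eq:clt} gives $s_\alpha/\sqrt V\to q_\alpha$, and hence the limit of $\beta^*$. The gamma surrogate for $S+n$ has mean $n$, variance $V$ and shape $n^2/V\ge n\to\infty$. Its critical value for $S$ is therefore $(q_\alpha+o(1))\sqrt V$. Its size tends to $\alpha$ by \eqref{eq:clt}, and it attains the stated power by \eqref{eq:lower}.

For uniqueness, keep the same $\lambda$. The law of total variance, Lemma~\ref{lem:score} and \eqref{eq:varB} give $\Lambda''(u)=\Var_u(S)=V(1+o(1))$, uniformly for $u\in[0,\lambda]$. Hence $\lambda\sqrt V\to x$ and $\Lambda(\lambda)\to x^2/2$. Put
\[
\psi=\one\{S>q_\alpha\sqrt V\},\qquad k=\exp\{\lambda q_\alpha\sqrt V-\Lambda(\lambda)\}.
\]
Then $\E_0\psi\to\alpha$ and $\E_\lambda\psi\to\Phi(x-q_\alpha)$. For tests $\phi$ as in the statement, \eqref{eq:conc} gives $\liminf\E_\lambda\phi\ge\Phi(x-q_\alpha)$. Therefore
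\[
\E_0\bigl[|\psi-\phi|\,|W_\lambda-k|\bigr]=\E_\lambda(\psi-\phi)-k\,\E_0(\psi-\phi)\le o(1).
\]
Under $\P_0$, the variable $W_\lambda-k$ has a continuous limit distribution, so $\E_0|\psi-\phi|\to0$. The same conclusion applies to the test $\one\{\hat p\le\alpha\}$, and (ii) follows. \qed

\subsection*{Proof of Theorem \ref{thm:cont}}

Under a monotone alternative, Lemma~\ref{lem:mix} gives $T=B+\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent standard exponential variables, independent of $B$. By \eqref{eq:oracle},
\[
Q(-\log p^*\ge y)\le\E_\Pi\min(1,e^{B-y})=\P(B+\xi_1\ge y).
\]
Adding $\xi_2+\dots+\xi_n$ proves (i).

Conditioning on all but one exponential summand shows that $\beta(b)\ge\min(1,e^{b-r})\beta(r)$. The power of Fisher's test is $\E_\Pi\beta(B)$, so \eqref{eq:oracle} gives $\beta_F\ge(1-\epsilon)\beta(r)$.

For the upper bound we may take $\epsilon=0$, since $\beta^*$ is non-increasing in $\epsilon$. We must show that $\beta^*\le\beta(r)+o(1)$ along every sequence $(n,\alpha,r)$ with $\max(n,1/\alpha)\to\infty$. By passing to subsequences, it suffices to treat three cases. Let $\phi$ have level $\alpha$.

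\paragraph{Case 1: $n$ is fixed and $\alpha\to0$.}
If $r$ is bounded, a truncation with $B=r$ gives $\beta^*\le e^r\alpha\to0$. If $r\to\infty$, mix the truncations uniformly over the simplex $\{b_j\ge0,\ \sum_jb_j=r\}$. For $T\ge r$, the set $\{b_j\le-\log P_j,\ \sum_jb_j=r\}$ is a similar simplex, scaled by $(T-r)/r$. The likelihood ratio of the mixture is thus at most $e^r\{(T-r)/r\}^{n-1}\one\{T\ge r\}$. This bound is non-decreasing in $T$, so the Neyman--Pearson lemma gives
\begin{align*}
\beta^*&\le\E_0\bigl[e^r\{(T-r)/r\}^{n-1};\ T\ge\max(t_\alpha,r)\bigr]\\
&=\E\bigl[(1+\Gamma_n/r)^{n-1};\ \Gamma_n\ge t_\alpha-r\bigr]=\beta(r)+o(1).
\end{align*}

\paragraph{Case 2: $n\to\infty$ and $r/n\to0$.}
Apply Theorem~\ref{thm:sharp}(i), with $V=n$ and $s_\alpha=t_\alpha-n$, and the central limit theorem for $\Gamma_n$.

\paragraph{Case 3: $n\to\infty$ and $\lambda:=r/(r+n)\ge\lambda_0>0$.}
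Put $\theta=1-\lambda$ and fix $\gamma>0$. Under $\Pi_\lambda$, each $b_j$ has an atom of mass $\theta$ at zero and density $\lambda\theta e^{-\theta b}$ on $(0,\infty)$. So $\theta b_j$ has mean $\lambda=\theta r/n$, variance in $[\lambda_0,1]$ and third moment at most $6$. By the Berry--Esseen theorem, the event
\[
0\le\theta\Bigl(r-\sum_{j\ge2}b_j\Bigr)\le\lambda_0\gamma\sqrt n/2
\]
eventually has probability at least some $c>0$. Integrating over $b_1$ gives
\[
\pi:=\Pi_\lambda(r\le B\le r+1)\ge c\lambda\theta\exp(-\lambda_0\gamma\sqrt n/2-1).
\]
Let $\bar Q$ be the mixture of truncations under $\Pi_\lambda(\cdot\mid r\le B\le r+1)$. Its likelihood ratio is at most $W_\lambda/\pi=\theta^ne^{\lambda T}/\pi$. Under $\P_\lambda$, the statistic $T$ is a sum of independent exponential variables of rate $\theta$, so its density is at most $\theta$. Hence
\[
\alpha=\theta^{-n}\E_\lambda[e^{-\lambda T};T\ge t_\alpha]\le\theta^{1-n}e^{-\lambda t_\alpha}/\lambda .
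\]
It follows that
\[
\E_{\bar Q}[\phi;\ T<t_\alpha-\gamma\sqrt n]\le\frac{\theta e^{-\lambda\gamma\sqrt n}}{\lambda\pi}\to0 .
\]
By the central limit theorem, $\bar Q(T\ge t_\alpha-\gamma\sqrt n)\le\beta(r+1+\gamma\sqrt n)\le\beta(r)+\gamma+o(1)$. Since $\bar Q$ is a mixture of members of $\A_0(r)$, we have $\beta^*\le\beta(r)+\gamma+o(1)$. Let $\gamma\to0$. \qed

\subsection*{Proof of Theorem \ref{thm:regret}}

A truncation has $\KL(Q^{\ba})=B=\E^{\ba}S$. By convexity, every monotone alternative has $\KL(Q)\le\E_\Pi B=\E_QS$. Thus $R_\lambda(W_\lambda)=\Lambda(\lambda)$.

Suppose that an e-variable $W$ has $R_\lambda(W)\le\Lambda(\lambda)$. Then $\E^{\ba}\log(W/W_\lambda)\ge0$ for every $\ba$. Since $\log y\le y-1$, we get $\E^{\ba}(W/W_\lambda)\ge1$, with equality only if $W=W_\lambda$ almost surely under $Q^{\ba}$. But
\[
\int\E^{\ba}(W/W_\lambda)\,\Pi_\lambda(d\ba)=\E_\lambda(W/W_\lambda)=\E_0W\le1 .
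\]
So equality holds for $\Pi_\lambda$-almost every $\ba$. Hence $W=W_\lambda$ almost surely under $\P_\lambda$, and therefore under $\P_0$. \qed

\subsection*{Proof of Proposition \ref{prop:eff}}

We have $\kappa\ge0$, and $g-\kappa z$ has non-negative mean under every truncation. The function $1+z$ is a non-increasing density, so Lemma~\ref{lem:mix} gives $\E_0[(g-\kappa z)(1+z)]\ge0$. Hence $\kappa v\le\E_0(gz)\le\sqrt{vw}$. This proves $e(g)\le1$, and the equality case is that of the Cauchy--Schwarz inequality.

Fix $a=e^{-b}\in A$ with $a<1$, and truncate $\lceil r/b\rceil=O(\sqrt n)$ coordinates at $a$. This alternative lies in $\A_\epsilon(r)$. The truncated coordinates contribute variance $o(n)$. So $(nw)^{-1/2}\sum_jg(P_j)$ is asymptotically normal, with variance one and mean $x\sqrt{v/w}\,\E^ag/b$. Taking the infimum over $a$ gives the power bound.

If $e(g)<1$, choose $\delta<1/2$ with $(1+\delta)\sqrt{e(g)}<1$. Given any $C\ge1$, fix $\alpha<1/(2C)$, and take $\epsilon=0$ and $r=q_\alpha\sqrt V$. By Theorem~\ref{thm:sharp}, $\beta^*\to1/2$, so the hypothesis of Theorem~\ref{thm:uniform} holds for large $n$. At level $C\alpha$ and evidence $(1+\delta)r+C$, the worst-case power of the test based on $g$ is asymptotically at most
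\[
\Phi\bigl((1+\delta)\sqrt{e(g)}\,q_\alpha-q_{C\alpha}\bigr).
\]
This tends to zero as $\alpha\to0$, because $q_{C\alpha}/q_\alpha\to1$. \qed

\begin{thebibliography}{99}
\bibitem{berk} R. H. Berk and A. Cohen. Asymptotically optimal methods of combining tests. \emph{J. Amer. Statist. Assoc.}, 74:812--814, 1979.
\bibitem{birnbaum} A. Birnbaum. Combining independent tests of significance. \emph{J. Amer. Statist. Assoc.}, 49:559--574, 1954.
\bibitem{cw1} G. Contador and Z. Wu. A minimum Wasserstein distance approach to Fisher's combination of independent discrete $p$-values. Preprint, 2023.
\bibitem{cw2} G. Contador and Z. Wu. Optimal adjustment and combination of independent discrete $p$-values. arXiv:2508.02647, 2025.
\bibitem{dj} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994, 2004.
\bibitem{fang} Y. Fang, C. Chang and G. Tseng. On $p$-value combination of independent and frequent signals: asymptotic efficiency and Fisher ensemble. arXiv:2203.11748, 2022.
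\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley, 1971.
\bibitem{fisher} R. A. Fisher. \emph{Statistical Methods for Research Workers}, 4th edition. Oliver and Boyd, 1932.
\bibitem{safe} P. Gr\"unwald, R. de Heide and W. Koolen. Safe testing. \emph{J. R. Stat. Soc. B}, 86:1091--1128, 2024.
\bibitem{heard} N. A. Heard and P. Rubin-Delanchy. Choosing between methods of combining $p$-values. \emph{Biometrika}, 105:239--246, 2018.
\bibitem{ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{lancaster} H. O. Lancaster. The combination of probabilities arising from data in discrete distributions. \emph{Biometrika}, 36:370--382, 1949.
\bibitem{lf1} R. C. Littell and J. L. Folks. Asymptotic optimality of Fisher's method of combining independent tests. \emph{J. Amer. Statist. Assoc.}, 66:802--806, 1971.
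\bibitem{lf2} R. C. Littell and J. L. Folks. Asymptotic optimality of Fisher's method of combining independent tests II. \emph{J. Amer. Statist. Assoc.}, 68:193--194, 1973.
\bibitem{rhl} P. Rubin-Delanchy, N. A. Heard and D. J. Lawson. Meta-analysis of mid-$p$-values: some new results based on the convex order. \emph{J. Amer. Statist. Assoc.}, 114:1105--1112, 2019.
\bibitem{ryabko} B. Ya. Ryabko. Coding of a source with unknown but ordered probabilities. \emph{Problems Inform. Transmission}, 15:134--138, 1979.
\bibitem{szabo} B. Szab\'o, A. van der Vaart, L. Vuursteen and H. van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.
\bibitem{vw} V. Vovk and R. Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754, 2021.
\bibitem{tfisher} H. Zhang, T. Tong, J. Landers and Z. Wu. TFisher tests: optimal and adaptive thresholding for combining $p$-values. arXiv:1801.04309, 2018.
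\end{thebibliography}

\end{document}
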